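# Learning structured objects from small samples: optimal Fused Gromov-Wasserstein rates and a threshold on the sample size

Claude

*Autonomous unpublished manuscript*

**Abstract.** A structured object is observed through $K$ independent samples of $n$ points. Each sample shows the features of its points and their mutual distances, but no distance between different samples is known. Suppose that the object is a closed Riemannian manifold of dimension $d\ge3$, with smooth features, arbitrary positive weights and no symmetry. We prove that, once $n$ exceeds a constant, it can be estimated in Fused Gromov-Wasserstein distance at the rate $(nK)^{-1/d}$. This is the optimal rate for a single sample of $nK$ points, and the estimator knows nothing about the manifold. For a generic metric and $m$ generic features, under a mild restriction on $m$, samples of $2(d-m)+4$ points give this rate and samples of $2(d-m)$ points do not. The proof rests on a Lipschitz bound for the inverse of the sampling map, valid against every structured object. In contrast, the barycenter of the samples is inconsistent.

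*Keywords:* optimal transport, structured objects, Gromov-Wasserstein distance, minimax rates, rigidity.

## 1 Introduction

This paper is about recovering a structured object, that is, a metric space whose points carry features and weights, from many coarse views of it. A view is a small labelled distance matrix. Different views share no points, and no correspondence between them is given.

Vayer, Chapel, Flamary, Tavenard and Courty [1] compare such objects with the Fused Gromov-Wasserstein ($FGW$) distance, which combines the Wasserstein distance with the distance of Mémoli [2]. Using [3], they show that one sample of $n$ points approximates a $d$-dimensional object at a rate close to $n^{-1/d}$. They also average graphs of 10 to 25 nodes, and suggest that a barycenter with more nodes can give a high resolution picture of the underlying object. This raises a basic question: how much resolution do many small samples contain?

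Known rates for Gromov-Wasserstein distances [4, 5] and for manifold reconstruction [6, 7] concern samples whose size tends to infinity. Gromov's reconstruction theorem [8] uses the laws of distance matrices of all sizes, and its quantitative form in [9] is asymptotic in the size. The closest result is due to Xu and Wu [10]. They bound the Gromov-Wasserstein distance by the Wasserstein distance between the $n$-point laws, plus an error of order $n^{-1/d}$ which does not decrease with $K$. Their rate for estimating the $n$-point law is $K^{-1/(nd)}$. Uniqueness and non-uniqueness from distributions of distances are studied in [11, 12], and finite forcibility [13] is the analogous question for graphons.

We show that, in the absence of symmetry, cutting a sample into unrelated pieces of bounded size costs only a constant factor. For generic objects we locate the smallest admissible size within a window of four values, and find that each scalar feature saves two points. We then discuss symmetric objects and barycenters. The proofs borrow the language of flexes from rigidity theory [14] and the principle of minimum distance estimation from [15].

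**Notations.** We write $P(\varphi)=\int\varphi\,dP$, $\#$ for the push-forward, $W_1$ for the 1-Wasserstein distance, $|\cdot|$ for Euclidean norms and $\mathrm{vol}$ for normalized volume. Constants $c,C>0$ may change from line to line.

A pair $(x,y)$ in a Riemannian manifold $(M,g)$ is *regular* if $y\ne x$ and $y$ is not in the cut locus of $x$. It is standard that this condition is open in $(g,x,y)$, and that near a regular pair the distance $d_g$ is smooth and depends smoothly on $g$.

**Assumption.** Manifolds are smooth, compact, connected, without boundary and of dimension $d\ge2$. Features lie in $\mathbb R^m$. The case $m=0$ is the Gromov-Wasserstein setting.

## 2 Structured objects and their small samples

### 2.1 Background on the FGW distance

A *structured object* $\mathcal Y$ is a compact metric space $(Y,d_Y)$ with a compactly supported probability measure $\nu$ on $Y\times\mathbb R^m$. For points $v,v'$ of this product, $a(v)$ is the feature of $v$ and $d_Y(v,v')$ is the distance between the first components. Fix $\alpha\in(0,1)$. We use the distance of [1] with exponents $p=q=1$:
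$$d_{FGW}(\mathcal X,\mathcal Y)=\inf_\pi\iint\Big((1-\alpha)|a(u)-a(v)|+\alpha|d_X(u,u')-d_Y(v,v')|\Big)\,d\pi(u,v)\,d\pi(u',v').$$
The infimum is over couplings of the two measures. It is attained, and the triangle inequality holds [1].

**Definition (Labelled manifold).** A *labelled manifold* $\mathsf M=(M,g,F)$ is a Riemannian manifold with a smooth map $F:M\to\mathbb R^m$. A *symmetry* is an isometry preserving $F$, and $\mathsf M$ is *asymmetric* if the identity is its only symmetry. A probability measure $\mu$ on $M$ defines the structured object $\mathsf M_\mu=(M,d_g,(\mathrm{id},F)\#\mu)$. We denote by $\mathcal D$ the set of $\mu$ with density in $[1/2,2]$ with respect to $\mathrm{vol}$.

Since $F$ is Lipschitz,
$$d_{FGW}(\mathsf M_\mu,\mathsf M_\lambda)\le C\,W_1(\mu,\lambda).\tag{1}$$

### 2.2 Small samples

**Definition (Sample).** The *observation* of a tuple $\mathbf v=(v_1,\dots,v_n)$ is
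$$O(\mathbf v)=\big((d_Y(v_i,v_j))_{i<j},\ (a(v_i))_i\big)\in Z_n:=\mathbb R^{n(n-1)/2+nm}.$$
An *$n$-sample* of $\mathcal Y$ is a random vector with law $P_n\mathcal Y=O\#\nu^{\otimes n}$.

Put $\Delta_n(\mathcal X,\mathcal Y)=W_1(P_n\mathcal X,P_n\mathcal Y)$. Without features this is, up to normalization, the statistic of [10]. Drawing $n$ independent pairs from an optimal coupling gives
$$\Delta_n\le C_{n,\alpha}\,d_{FGW}.\tag{2}$$

For $K$ independent $n$-samples, the minimax risk is
$$\mathcal R(n,K)=\inf_{\widehat{\mathcal X}}\ \sup_{\mu\in\mathcal D}\ \mathbb E\,d_{FGW}(\widehat{\mathcal X},\mathsf M_\mu).$$
Here the estimator may know $\mathsf M$. This strengthens our lower bounds, and our upper bound does not use it.

## 3 Mathematical properties of small samples

All proofs are in Section 5.

### 3.1 Metric properties

Inequality (2) can be reversed at a fixed sample size, with no additive error and no assumption on the second object.

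**Theorem 1 (Lipschitz reconstruction).** *Let $\mathsf M$ be asymmetric. There is an integer $N$ such that, for every fully supported $\mu$ and every structured object $\mathcal Y$,*
$$d_{FGW}(\mathsf M_\mu,\mathcal Y)\le C\,\Delta_N(\mathsf M_\mu,\mathcal Y).$$
*The constant depends only on $\mathsf M,\mu,\alpha$, and is uniform over $\mu\in\mathcal D$.*

### 3.2 Convergence from many small samples

The law $P_N\mathsf M_\mu$ has dimension up to $Nd$, so estimating it in $W_1$ would only give the rate $K^{-1/(Nd)}$. The true rate is much faster.

**Theorem 2 (Optimal rate).** *There is an estimator $\widehat{\mathcal X}$, computed from $K$ independent $n$-samples and nothing else, with the following property. Let $\mathsf M$ be asymmetric of dimension $d\ge3$. The integer $N$ of Theorem 1 can be chosen so that, for every fully supported $\mu$,*
$$\mathbb E\,d_{FGW}(\widehat{\mathcal X},\mathsf M_\mu)\le C\,(nK)^{-1/d}\qquad\text{for all }n\ge N,\ K\ge1.$$
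*The constant depends only on $\mathsf M,\mu,\alpha$, and is uniform over $\mu\in\mathcal D$.*

*Conversely, $\mathcal R(n,K)\ge c\,(nK)^{-1/d}$ for all $n,K$. This lower bound holds even if the positions in $M$ of all $nK$ points are revealed.*

The estimator is not told the dimension, the topology, the metric or $N$. For surfaces the same proof gives the upper bound with an extra logarithm. If $d$ is known, a variant tolerates arbitrary errors of size at most $\delta$ in the observed distances and features, at an additional cost $C\delta$.

### 3.3 Trade-off between features and sample size

An $n$-sample contains $n(n-1)/2+nm$ numbers, while the positions of its points have $nd$ coordinates. The two counts agree at $n=2(d-m)+1$. The next theorem shows that this count governs the statistical problem, although the manifold is unknown.

**Theorem 3 (Threshold).** *Fix a manifold $M$ of dimension $d$. Suppose that $r=d-m\ge1$ and $d<(r+3)(2r+3)$. Give the pairs $(g,F)$ the $C^\infty$ topology.*

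1. *For an open dense set of pairs, $\mathsf M$ is asymmetric and one can take*
$$N=2(d-m)+4$$
*in Theorem 1 and, if $d\ge3$, in Theorem 2.*
2. *For a residual set of pairs and every $n\le2(d-m)$,*
$$K^{1/d}\,\mathcal R(n,K)\longrightarrow\infty\qquad(K\to\infty).$$
*Moreover, the inequality of Theorem 1 fails for $N=n$ and $\mu=\mathrm{vol}$.*

The restriction on $m$ holds for all $m<d$ when $d\le19$, and in any dimension when $d-m\ge\sqrt{d/2}$. It only serves to bound the kernel of $DF$ at critical points.

## 4 Examples and applications

### 4.1 Surfaces and symmetric structures

For a generic surface, eight points give a Lipschitz reconstruction and four do not. With one generic scalar feature, six points suffice.

Continuous symmetries cannot be overcome by any fixed sample size. The argument adapts the classical non-uniqueness for higher order correlations on the circle (see [16]).

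**Proposition 4 (Continuous symmetries).** *If $\mathsf M$ has infinitely many symmetries, then $\inf_K\mathcal R(n,K)>0$ for every $n$.*

**Example.** By Proposition 4, the weights on the round sphere $S^d\subset\mathbb R^{d+1}$ cannot be learned from distance matrices of bounded size. They cannot be learned from the values of the feature $F(x)=\sum_i(ix_i^2+x_i)$ either, since mass can be moved along its level sets.

An orthogonal map preserving $F$ preserves its even part, so it is diagonal. It also preserves the odd part, so it is the identity. Theorem 2 therefore applies for $d\ge3$: structure and feature together give the optimal rate, while neither is enough alone.

### 4.2 Barycenters of small samples

Let $d_2^2$ be defined like $d_{FGW}$, with both absolute values squared. This is the cost of [1] with $p=1$, $q=2$. View the samples as uniformly weighted objects $\mathcal X_1,\dots,\mathcal X_K$. A *barycenter* $\mathcal B_K$ minimizes $\sum_id_2^2(\cdot,\mathcal X_i)$ among objects with a prescribed number of nodes. This number may depend on $K$, and the weights may be fixed or free.

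**Proposition 5 (Bias of the barycenter).** *Let $\mathsf M$ be asymmetric and $\mu\in\mathcal D$. There is $c>0$ such that, for every $n\ge2$, almost surely*
$$\liminf_{K\to\infty}d_{FGW}(\mathcal B_K,\mathsf M_\mu)\ge c\,n^{-2/d}.$$

Thus small samples do contain the high resolution picture suggested in [1], but the barycenter does not converge to it. A similar inconsistency is known for Wasserstein barycenters on the line [17].

## 5 Proofs of the mathematical properties

The idea is that, with positive probability, the first points of a sample form a configuration which can sit at only one place in $M$. They then act as landmarks for the remaining points.

Fix an embedding $M\subset\mathbb R^\ell$. The Euclidean distance on $M$ is comparable to $d_g$.

### 5.1 Frames

A *flex* of $\mathbf x\in M^n$ is a tangent vector to $M^n$ at $\mathbf x$ annihilated by the differentials of all the $F(x_i)$, and of all the $d_g(x_i,x_j)$ with $(x_i,x_j)$ regular. The tuple is *rigid* if it has no nonzero flex and no other tuple in $M^n$ has the same observation.

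A tuple $\mathbf s$ *resolves* $a\in\mathbb R^m$ if two conditions hold:

- the distances to $\mathbf s$ separate the points of $F^{-1}(a)$;
- at each $x\in F^{-1}(a)$, no nonzero vector is annihilated by $DF$ and by all the $D_xd_g(x,s_i)$ with $(x,s_i)$ regular.

If $\mathbf s$ is rigid and resolves $F(x)$, then $(\mathbf s,x)$ is rigid.

**Definition (Frame).** A *frame of order $k$* consists of rigid tuples $\mathbf s^1,\dots,\mathbf s^J\in M^k$ and compact sets $V_1,\dots,V_J\subset\mathbb R^m$ such that:

- (a) $\mathbf s^j$ resolves every point of $V_j$;
- (b) any two points of $F(M)$ lie in the interior of a common $V_j$;
- (c) for $i<j$, the features of $\mathbf s^i$ lie in the interior of $V_j$.

**Lemma 6.** *(i) Rigidity is an open condition on $(g,F,\mathbf x)$, and resolving is an open condition on $(g,F,\mathbf s,a)$. Hence a frame remains a frame after small changes of $g$, $F$ and the tuples.*

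*(ii) Given a frame, there are open neighborhoods $U_j$ of $O(\mathbf s^j)$ and smooth compactly supported maps $T_j:Z_{k+1}\to\mathbb R^\ell$ such that*
$$T_j(O(\mathbf x,x))=x\quad\text{whenever }O(\mathbf x)\in U_j\text{ and }F(x)\in V_j.\tag{3}$$

*Proof.* (i) At a rigid tuple $\mathbf x$, the features and the regular distances form an immersion. After a small change of $(g,F)$, they remain an injective immersion on a fixed open neighborhood $W$ of $\mathbf x$. Outside $W$, observations stay a positive distance away from $O(\mathbf x)$, by compactness, and this also persists.

The same argument applies to $x\mapsto(F(x),(d_g(x,s_i))_i)$ at each point of the compact set $F^{-1}(a)$. Perturbed fibers lie in a small neighborhood of this set, so resolving is open.

(ii) Let $x\in F^{-1}(V_j)$. Since $(\mathbf s^j,x)$ is rigid, tuples with nearby observations are near it. A local left inverse of the immersion recovers their last point as a smooth function of the observation. Glue these functions by a partition of unity around the compact set $O(\{\mathbf s^j\}\times F^{-1}(V_j))$. If $U_j$ is small, $O(\mathbf x)\in U_j$ forces $\mathbf x$ to be close to $\mathbf s^j$, and (3) follows. ∎

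### 5.2 Proof of Theorem 1: Lipschitz reconstruction

Fix a frame of order $k$ and put $N=k+2$. Choose compact sets $V_j'\subset\operatorname{int}V_j$ which still satisfy (b) and (c). Shrink each $U_i$ so that all features occurring in it lie in $V_j'$ for all $j>i$. Choose:

- smooth $w_j:Z_k\to[0,1]$, compactly supported in $U_j$, with $w_j(O(\mathbf s^j))=1$;
- smooth $\theta_j:\mathbb R^m\to[0,1]$, supported in $V_j$, with $\sum_j\theta_j=1$ on $F(M)$.

Let $\mathcal L$ be the set of functions on $M$ which are 1-Lipschitz for the Euclidean distance and vanish at a base point. Extend them by $\bar f(u)=\min_{x\in M}(f(x)+|u-x|)$. For $z\in Z_N$, let $z_{[i]}$ be the observation of the first $i$ points and $a_i$ the $i$-th feature. Let $\mathcal T$ be the family of test functions
$$\Phi(z)=\operatorname{dist}(z,O(M^N)),\qquad w_j(z_{[k]}),\qquad\Psi_{j,f}(z)=w_j(z_{[k]})\,\theta_j(a_{k+1})\,\bar f\big(T_j(z_{[k+1]})\big),\tag{4}$$
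with $j\le J$ and $f\in\mathcal L$. They are uniformly Lipschitz. Write $\|P-Q\|_{\mathcal T}=\sup_{\varphi\in\mathcal T}|P(\varphi)-Q(\varphi)|$.

**Lemma 7.** *Suppose that $P_N\mathsf M_\mu(w_j)\ge2\kappa>0$ for all $j$. For every probability measure $\lambda$ on $M$ and every structured object $\mathcal Y$,*
$$W_1(\mu,\lambda)\le C\,\|P_N\mathsf M_\lambda-P_N\mathsf M_\mu\|_{\mathcal T}\le C'\,d_{FGW}(\mathsf M_\mu,\mathsf M_\lambda),\tag{5}$$
$$d_{FGW}(\mathsf M_\mu,\mathcal Y)\le C\,\|P_N\mathcal Y-P_N\mathsf M_\mu\|_{\mathcal T}.\tag{6}$$
*The constants depend on $\mu$ only through $\kappa$.*

*Proof.* By (3) and independence,
$$P_N\mathsf M_\lambda(\Psi_{j,f})=P_N\mathsf M_\lambda(w_j)\cdot\lambda\big((\theta_j\circ F)f\big).$$
Subtracting the same identity for $\mu$ gives
$$2\kappa\,\big|(\lambda-\mu)((\theta_j\circ F)f)\big|\le C\|P_N\mathsf M_\lambda-P_N\mathsf M_\mu\|_{\mathcal T}.$$
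Sum over $j$ and use Kantorovich duality. With (2), this proves (5).

Let $\varepsilon$ be the norm on the right of (6). Since $P_N\mathsf M_\mu(\Phi)=0$, we have $P_N\mathcal Y(\Phi)\le\varepsilon$. Also $|z|\le C+\Phi(z)$, so any coupling has cost at most $C(1+\varepsilon)$. We may therefore assume $\varepsilon\le\kappa$, which gives $P_N\mathcal Y(w_j)\ge\kappa$.

*Step 1: landmarks in $\mathcal Y$.* Draw independent $k$-tuples $\mathbf v^j$ with laws proportional to $w_j(O(\cdot))\,\nu^{\otimes k}$, and two further independent points $v,v'$ with law $\nu$. Let $\delta(v,v')$ be the sum of $\Phi\circ O$ over all ordered choices of $N$ entries of the list $(\mathbf v^1,\dots,\mathbf v^J,v,v')$.

The law of this list has density at most $\kappa^{-J}$ with respect to a power of $\nu$. Hence $\mathbb E\delta\le C\varepsilon$. Fix values of the $\mathbf v^j$ such that
$$w_j(O(\mathbf v^j))>0\ \text{ for all }j,\qquad\iint\delta\,d\nu\,d\nu\le C\varepsilon.$$
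Let $R_j(u)$ be a nearest point of $M$ to $T_j(O(\mathbf v^j,u))$, chosen measurably. In Steps 2 and 3 we assume that $\delta=\delta(v,v')<\delta_0$, where $\delta_0$ is a small constant depending only on the choices made before the lemma.

*Step 2: each $R_j$ nearly preserves distances and features.* Let $u,u'$ be two entries of the list outside $\mathbf v^j$, with features in $V_j'$. Some $(\mathbf x,x,x')\in M^N$ has observation within $\delta$ of $O(\mathbf v^j,u,u')$. For small $\delta_0$ we have $O(\mathbf x)\in U_j$ and $F(x),F(x')\in V_j$. Since $T_j$ is Lipschitz, (3) shows that $R_ju$ and $R_ju'$ are within $C\delta$ of $x$ and $x'$. Thus
$$|d_g(R_ju,R_ju')-d_Y(u,u')|+|F(R_ju)-a(u)|\le C\delta.\tag{7}$$

*Step 3: the maps $R_j$ nearly agree.* Let $i<j$ and $a(v)\in V_i'\cap V_j'$. All features of $(\mathbf v^i,v)$ lie in $V_j'$. By (7), applying $R_j$ to each entry gives a tuple in $M^{k+1}$ whose observation is within $C\delta$ of $O(\mathbf v^i,v)$. For small $\delta_0$, (3) shows that $T_i$ sends the observation of this tuple to $R_jv$. Hence $|T_i(O(\mathbf v^i,v))-R_jv|\le C\delta$, and $d_g(R_iv,R_jv)\le C\delta$. The same argument applies to $v'$.

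*Step 4: gluing.* Put $Rv=R_iv$, where $i$ is the first index with $a(v)\in V_i'$. If there is none, take $i=1$. When $\delta<\delta_0$, the features of $v,v'$ are close to $F(M)$, so by (b) and compactness they lie in a common $V_j'$. Steps 2 and 3 give
$$|d_g(Rv,Rv')-d_Y(v,v')|+|F(Rv)-a(v)|\le C\delta(v,v').$$
This also holds when $\delta\ge\delta_0$, because the left side is at most $C(1+\delta)$.

With $\lambda=R\#\nu$, integration yields $d_{FGW}(\mathcal Y,\mathsf M_\lambda)\le C\varepsilon$. By (2), $\|P_N\mathsf M_\lambda-P_N\mathsf M_\mu\|_{\mathcal T}\le C\varepsilon$. Then (5) and (1) give $d_{FGW}(\mathsf M_\lambda,\mathsf M_\mu)\le C\varepsilon$, and (6) follows. ∎

The hypothesis of Lemma 7 holds for every fully supported $\mu$, with $\kappa$ uniform over $\mathcal D$. The right side of (6) is at most $C\Delta_N$. Theorem 1 therefore follows from the next lemma.

**Lemma 8.** *Every asymmetric labelled manifold has a frame.*

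*Proof.* By compactness there is a finite set $B\subset M$ such that, at every $x$, the covectors $D_xd_g(x,b)$ with $b\in B$ and $(x,b)$ regular span $T_x^*M$. By the inverse function theorem and compactness, distances to $B$ separate points closer than some $\rho>0$. After adding a $\rho/3$-net to $B$, they separate all points.

A flex of a finite set $S\supset B$ is determined by its values on $B$. Choose $S$ so that its space of flexes has minimal dimension. For every finite $S'\supset S$, restriction of flexes from $S'$ to $S$ is injective, hence bijective. So each flex of $S$ extends to a vector field $\xi$ on $M$ which is a flex of every finite set.

Locally, $\xi$ solves an invertible smooth linear system given by $d$ points of $B$, so it is smooth. By the first variation formula, $\langle\xi,\gamma'\rangle$ is constant along short geodesics $\gamma$. Thus $\xi$ is a Killing field, and $DF(\xi)=0$. Its flow consists of symmetries, so $\xi=0$. Hence $S$, viewed as a tuple, has no nonzero flex, and $O$ is injective on an open neighborhood $W$ of it.

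Let $(x_i)$ be dense in $M$. Suppose that for every $i$ some tuple has the same observation as $(S,x_1,\dots,x_i)$ and has its first block outside $W$. A diagonal limit then gives a map $M\to M$ which preserves distances and features and is not the identity. It is onto by compactness, which contradicts asymmetry.

So for some $i$, any tuple with the same observation as $\mathbf s=(S,x_1,\dots,x_i)$ has its first block in $W$. That block equals $S$, and the other points are determined by their distances to $B$. Thus $\mathbf s$ is rigid and resolves every $a$. Take $J=1$ and let $V_1$ be a large closed ball. ∎

### 5.3 Proof of Theorem 2: Optimal rate

**Upper bound.** The tests (4) depend on the unknown manifold. However, their only non-smooth ingredient is $f$, a function of $d$ variables. We can therefore afford to use the tests of all manifolds at once.

Choose one embedded representative of each of the countably many diffeomorphism types of dimension at least 3. Enumerate by $b\ge1$ the triples $(M,k,L)$, where $M$ is a representative and $k,L$ are positive integers. Write $d_b=\dim M$ and $N_b=k+2$. Let $\mathcal T_b$ consist of all functions of the three forms (4), built from any $f\in\mathcal L$ and any $g,F,w,\theta,T$ such that:

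- each is bounded by $L$, together with its derivatives of order up to the dimension of its domain;
- $w,\theta,T$ are supported in the balls of radius $L$ around the origin;
- $Lg$ dominates the metric induced by the embedding.

These ingredients need not come from a frame.

We use two standard facts. A bounded set of $C^s$ functions on a bounded $e$-dimensional domain has $\epsilon$-entropy $O(\epsilon^{-e/s})$ in the uniform norm, and the case $s=1$ includes Lipschitz functions [18, Theorem 2.7.1]. For a uniformly bounded class with entropy $O(\epsilon^{-d})$, $d\ge3$, the expected uniform deviation of the empirical law of $t$ independent draws is $O(t^{-1/d})$. The latter follows from symmetrization and the truncated Dudley integral [19].

Each smooth ingredient has entropy $O(\epsilon^{-1})$, and $\mathcal L$ has entropy $O(\epsilon^{-d_b})$. In the uniform norm, the tests are Lipschitz functions of their ingredients. For $\Phi$, this is because $g\mapsto d_g$ is Lipschitz on the class. So $\mathcal T_b$ has entropy $O(\epsilon^{-d_b})$. It becomes uniformly bounded once the single function $|z|$ is subtracted from the tests $\Phi$.

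If $N_b\le n$, cut each sample into $\lfloor n/N_b\rfloor$ disjoint blocks of $N_b$ points. This gives at least $nK/(2N_b)$ independent $N_b$-samples. Let $\widehat P_b$ be their empirical law. There are constants $A_b$ such that, for any sampled object $\mathcal X$ with distances and features bounded by $\Lambda$,
$$\mathbb E\|\widehat P_b-P_{N_b}\mathcal X\|_{\mathcal T_b}\le A_b(1+\Lambda)(nK)^{-1/d_b}.$$
Enlarge $A_b$ so that $\|P_{N_b}\mathcal Y-P_{N_b}\mathcal Y'\|_{\mathcal T_b}\le A_b\,d_{FGW}(\mathcal Y,\mathcal Y')$ for all objects. Define
$$\Gamma(\mathcal Y)=\sup_{b:\,N_b\le n}\ \frac{(nK)^{1/d_b}}{2^bA_b}\,\|\widehat P_b-P_{N_b}\mathcal Y\|_{\mathcal T_b}.$$
This function is continuous for $d_{FGW}$. Bounding the supremum by a sum gives $\mathbb E\,\Gamma(\mathcal X)\le1+\Lambda$.

Finite objects with rational distances, features and weights form a countable dense set. Let $\widehat{\mathcal X}$ be the first of them with $\Gamma\le\inf\Gamma+1$.

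Now let $\mathcal X=\mathsf M_\mu$, where $\mathsf M$ has a frame of order $k$ and $n\ge N=k+2$. Its family $\mathcal T$ lies in some $\mathcal T_b$ with $d_b=d$ and $N_b=N$. By (6),
$$d_{FGW}(\widehat{\mathcal X},\mathcal X)\le C\,2^bA_b\,(nK)^{-1/d}\big(2\Gamma(\mathcal X)+1\big).$$
Taking expectations proves the upper bound.

If $d$ is known, keep only the indices with $d_b=d$. After enlarging $A_b$, errors of size $\delta$ in the data change $\Gamma$ by at most $(nK)^{1/d}\delta$. This proves the remark following the theorem.

**Lower bound.** For small $h$, choose $H\ge ch^{-d}$ disjoint balls $B_j$ of radius $h$. Take smooth functions $\phi_j$ of mean zero, supported in $B_j$, with
$$|\phi_j|\le\tfrac12,\qquad|\nabla\phi_j|\le C/h,\qquad\int\phi_j^2\ge ch^d,\qquad\int|\nabla\phi_j|^2\ge ch^{d-2}.$$
For $\sigma\in\{\pm1\}^H$, put $\mu_\sigma=(1+\sum_j\sigma_j\phi_j)\mathrm{vol}\in\mathcal D$. Testing against $h\sum_j(\sigma_j-\sigma_j')\phi_j$ and using (5) gives
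$$d_{FGW}(\mathsf M_{\mu_\sigma},\mathsf M_{\mu_{\sigma'}})\ge ch^{d+1}\,\big|\{j:\sigma_j\ne\sigma_j'\}\big|.$$

Let $Q_\sigma$ be the law of the data, and let $\sigma^j$ be $\sigma$ with its $j$-th sign reversed. Project an estimator to a nearest member of this family, and apply the two-point testing bound to each sign. This is Assouad's argument [20], and it gives
$$\max_\sigma\mathbb E\,d_{FGW}(\widehat{\mathcal X},\mathsf M_{\mu_\sigma})\ge ch\Big(1-\operatorname*{avg}_{\sigma,j}\mathrm{TV}(Q_\sigma,Q_{\sigma^j})\Big).\tag{8}$$
Even when all positions are revealed, each total variation is at most $CnKh^d$. Take $h$ to be a small multiple of $(nK)^{-1/d}$. ∎

### 5.4 Proof of Theorem 3(1): Above the threshold

Put $k=2r+2$. We show that frames of order $k$ exist for a dense set of pairs $(g,F)$. We use finite-dimensional perturbations
$$g_t=e^{2\sum_it_iu_i}g,\qquad F_t=F+\sum_it_i\eta_i,\tag{9}$$
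with smooth $u_i$ and $\eta_i$. For a regular pair with minimizing segment $[x,y]$, the derivative of the distance in the direction $u$ is $\int_{[x,y]}u\,ds$.

**Lemma 9 (Generic Jacobians).** *For a residual set of pairs $(g,F)$:*

*(i) almost every tuple in $M^{2r+2}$ has no nonzero flex;*

*(ii) at almost every $\mathbf x\in M^{2r}$, the mutual distances together with $F(x_2),\dots,F(x_{2r})$ have an invertible differential with respect to $(x_2,\dots,x_{2r})$.*

*Proof.* The matrix in (ii) is square, of size $(2r-1)d$. At a pairwise regular tuple, both properties are full rank conditions on the unit covectors $\xi_{ij}=D_{x_i}d_g(x_i,x_j)$ and the matrices $DF(x_i)$. These data range over a connected analytic manifold $\mathcal A$, a product of spheres and vector spaces.

Each rank condition holds at some point of $\mathcal A$. Let every $DF(x_i)$ be the projection on the last $m$ coordinates.

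- For (i), index $2r+1$ of the points by $\mathbb Z/(2r+1)$, and put $\xi_{i,i+a}=\xi_{i+a,i}=e_a$ for $1\le a\le r$. A kernel vector satisfies $v_{i+a}^a=-v_i^a$. Since $2r+1$ is odd, it vanishes at these points. At the remaining point, let the covectors include $e_1,\dots,e_r$.
- For (ii), do the same on the $2r-1$ moving points with $1\le a\le r-1$, and use $e_r$ for their distances to $x_1$.

By analyticity, each condition fails only on a null subset of $\mathcal A$.

Call a pairwise regular tuple *general* if none of its points lies on the complete geodesic extending the segment between two others. Almost every tuple is general. Distinct segments of a general tuple meet in finitely many points.

At a general tuple, a suitable family (9) gives a submersion from the parameter $t$ to $\mathcal A$ at $t=0$. Here the block of columns of $x_i$ is divided by the conformal factor at $x_i$, which keeps the covectors unitary and does not change the rank. Indeed, the $\eta_i$ move the matrices $DF(x_i)$ freely. Next, let $u$ vanish near all points of the tuple and near all segments except $[x_i,x_j]$. Then only $(\xi_{ij},\xi_{ji})$ changes. Its derivative, evaluated on vectors $(v_i,v_j)$ normal to the segment, is
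$$\int_{[x_i,x_j]}Du(\zeta)\,ds,$$
where $\zeta$ is the normal Jacobi field with these end values. If $(v_i,v_j)\ne0$, some such $u$ makes the integral nonzero. So the derivative is onto.

Let $Q$ be a compact set of general tuples, of measure greater than $1-\epsilon$ for a fixed reference volume. By compactness, one finite family gives a submersion for all $\mathbf x\in Q$ and all small $t$. By Fubini's theorem, for almost every small $t$ the rank condition holds almost everywhere on $Q$.

Hence the pairs $(g,F)$ for which the pairwise regular tuples of full rank have measure greater than $1-\epsilon$ are dense. They also form an open set, since the condition is open in $(g,F,\mathbf x)$. Intersect over $\epsilon=1/2,1/3,\dots$ ∎

Call $\mathbf s\in M^k$ *small* if its mutual distances are positive, distinct and less than half the injectivity radius, and all its triangle inequalities are strict. This is an open condition on $(g,\mathbf s)$. Small tuples exist: shrink a generic Euclidean configuration in a normal chart.

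**Lemma 10 (Generic uniqueness).** *Fix $\mathbf s\in M^k$. Within the open set of pairs $(g,F)$ for which $\mathbf s$ is small, those for which no other tuple has observation $O(\mathbf s)$ form a residual set.*

*Proof.* Let $\mathbf x\ne\mathbf s$ satisfy $O(\mathbf x)=O(\mathbf s)$. Then $\mathbf x$ is small. As the distances are distinct, $\mathbf x$ is not a permutation of $\mathbf s$. So the set $I=\{i:x_i\notin\{s_1,\dots,s_k\}\}$ is nonempty.

Fixing $I$ and the points $x_i$ for $i\notin I$ defines finitely many strata, of dimension $|I|d$. On a stratum, consider the equations
$$d_g(x_i,x_j)=d_g(s_i,s_j)\ \ \text{for }\{i,j\}\cap I\ne\emptyset,\qquad F(x_i)=F(s_i)\ \ \text{for }i\in I.\tag{10}$$
Their number is at least $|I|\big(\tfrac{k-1}2+m\big)=|I|(d+\tfrac12)$, which exceeds the dimension.

We claim that their derivatives in $(u,\eta)$ are linearly independent at $\mathbf x$. For the feature equations this is clear, since the $x_i$ with $i\in I$ are distinct and lie outside $\mathbf s$. A relation among the distance equations is an equality of length measures
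$$\sum c_{ij}\,ds|_{[x_i,x_j]}=\sum c_{ij}\,ds|_{[s_i,s_j]}.$$
Restrict it to a tiny ball around $x_i$, with $i\in I$. The right side is a combination of diameters, because $x_i$ is not an endpoint of any of its segments. The left side is a combination of the radii towards the $x_j$, with coefficients $c_{ij}$. Since $\mathbf x$ is small, no two of these radii are equal or opposite, and no other segment of $\mathbf x$ passes through $x_i$. Symmetry under the geodesic reflection at $x_i$ forces $c_{ij}=0$ for all $j$. This proves the claim.

Let $A$ be a compact subset of a stratum, and let $A_0\subset A$ be the compact set of solutions of $O(\mathbf x)=O(\mathbf s)$. Some finite family (9) makes the system (10) a submersion near $\{0\}\times A_0$. There, its solutions $(t,\mathbf x)$ form a manifold of dimension less than that of $t$, whose projection to the parameter space is null. For small $t$, all solutions of $O(\mathbf x)=O(\mathbf s)$ in $A$ are near $A_0$. So there are arbitrarily small $t$ with no solution in $A$.

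Having no solution in $A$ is also an open condition. Exhaust the strata by countably many compact sets. ∎

Call $F$ *nondegenerate* if its critical set is null, each fiber contains finitely many critical points, and $\dim\ker DF\le k$ everywhere. Such maps are residual, by the multijet transversality theorem [21]. Indeed:

- Jets of rank $m-j$ have codimension $j(r+j)$. So the critical set is null, and our restriction on $m$ excludes $j\ge r+3$. The kernel thus has dimension at most $2r+2$.
- Having $m+1$ distinct critical points in one fiber has codimension at least $(m+1)(r+1)+m^2=(m+1)d+1$, so it does not occur.

**Lemma 11 (Resolving a fiber).** *Let $g$ be real analytic and $F$ nondegenerate. For each $a$, almost every $\mathbf s\in M^k$ resolves $a$.*

*Proof.* For $p=(x,x')$ with $x\ne x'$, let $E_p$ be the set of points equidistant from $x$ and $x'$. It has empty interior: moving from one of its points along a minimizing segment to $x$ leaves it at once, as geodesics do not branch. For a unit tangent vector $p=(x,v)$, let $E_p$ be the set of $s$ such that $(x,s)$ is not regular or $D_xd_g(x,s)v=0$. This set also has empty interior.

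The distance and the set of regular pairs are defined by first order formulas from the analytic exponential map on a compact set. So both families $(E_p)$ are globally subanalytic, and $\dim E_p\le d-1$. By $C^1$ cell decomposition [22], the set $\{(p,\mathbf s):\mathbf s\in E_p^k\}$ is a finite union of cells. Each is $C^1$-diffeomorphic, over its base in the variable $p$, to the product of that base with a cube of dimension at most $k(d-1)$.

Restrict $p$ to pairs in $F^{-1}(a)$, or to unit vectors in $\ker DF$ at noncritical points of $F^{-1}(a)$. These parameter sets have Hausdorff dimension at most $2r$. The corresponding tuples $\mathbf s$ form a set of dimension at most $2r+k(d-1)<kd$, hence a null set.

It remains to check the differential condition at the finitely many critical points $x$ of the fiber. For random $\mathbf s$, the covectors $D_xd_g(x,s_i)$ are independent and have densities on the sphere. Almost surely they are jointly injective on $\ker DF(x)$, whose dimension is at most $k$. ∎

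*End of the proof.* Analytic metrics are dense: embed $M$ analytically and approximate the metric by polynomials. So we may start from an analytic $g$ and a nondegenerate $F$.

By Lemmas 11 and 6, for any $a,a'\in F(M)$ some small tuple resolves a compact neighborhood of $\{a,a'\}$. Compactness of $F(M)^2$ gives finitely many tuples and sets satisfying (a) and (b). For $j=2,\dots,J$ in turn, move $\mathbf s^j$ slightly so that it also resolves the features of the earlier tuples. Add small compact neighborhoods of these features to $V_j$. Now (c) holds too.

Conditions (a), (b), (c) and smallness are open. By Lemma 9(i), a small change of $(g,F)$ and of the tuples removes all nonzero flexes. By Lemma 10, a further small change of $(g,F)$ makes all the tuples rigid.

Frames of order $k$ thus exist for a dense set of pairs, and this set is open by Lemma 6. A symmetry fixes every rigid tuple $(\mathbf s^j,x)$, so it is the identity. The proofs of Theorems 1 and 2 now apply with $N=k+2=2r+4$. ∎

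### 5.5 Proof of Theorem 3(2): Below the threshold

Take a pair which has a frame, satisfies Lemma 9, and has $F$ nondegenerate. Smaller samples are functions of larger ones, so we may assume $n=2r$.

Let $\mathbf x$ have law $\mathrm{vol}^{\otimes n}$ and put $z=O(\mathbf x)$. Let $z'$ be $z$ with $F(x_1)$ removed. By Lemma 9(ii), $(x_1,z')$ has a density. By the coarea formula, the law of $x_1$ given $z$ is almost surely absolutely continuous on the regular part of an $r$-dimensional fiber of $F$. In particular it has no atoms. With the balls $B_j$ of Section 5.3, dominated convergence gives
$$\omega(h):=\mathbb E\sum_j\mathbb P(x_1\in B_j\mid z)^2\le\mathbb E\max_j\mathbb P(x_1\in B_j\mid z)\longrightarrow0\quad(h\to0).$$
By exchangeability, $x_1$ may be replaced by any $x_i$.

*The rate.* The density of $P_n\mathsf M_{\mu_\sigma}$ with respect to $P_n\mathsf M_{\mathrm{vol}}$ is
$$p_\sigma(z)=\mathbb E\Big[\prod_i\frac{d\mu_\sigma}{d\mathrm{vol}}(x_i)\ \Big|\ z\Big]\ge2^{-n}.$$
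Also $|p_\sigma-p_{\sigma^j}|\le C\sum_i\mathbb P(x_i\in B_j\mid z)$. Hence $\sum_j\chi^2(p_\sigma,p_{\sigma^j})\le C\omega(h)$. Relative entropy is at most $\chi^2$ and is additive over the $K$ samples, so Pinsker's inequality gives
$$\operatorname*{avg}_{\sigma,j}\mathrm{TV}(Q_\sigma,Q_{\sigma^j})\le C\sqrt{Kh^d\omega(h)}.$$
Take $h=AK^{-1/d}$ in (8). Then $\liminf_KK^{1/d}\mathcal R(n,K)\ge cA$ for every $A>0$.

*The Lipschitz bound.* Let $f=h\sum_j\sigma_j\phi_j$ and $\lambda_t=(1+t\operatorname{div}\nabla f)\mathrm{vol}$, for small $t>0$. Testing against $f$ gives $W_1(\lambda_t,\mathrm{vol})\ge ct$. By (5), $d_{FGW}(\mathsf M_{\mathrm{vol}},\mathsf M_{\lambda_t})\ge ct$, with $c$ independent of $h$ and $\sigma$.

For a smooth 1-Lipschitz function $\psi$ on $Z_n$, integration by parts gives
$$(P_n\mathsf M_{\lambda_t}-P_n\mathsf M_{\mathrm{vol}})(\psi)=-t\,\mathbb E\big[\nabla\psi(z)\cdot\Xi(z)\big]+O_h(t^2),\qquad\Xi(z)=\sum_i\mathbb E\big[D_{x_i}O\,(\nabla f(x_i))\mid z\big],$$
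uniformly in $\psi$. The average over $\sigma$ of $\mathbb E|\Xi|^2$ is at most $C\omega(h)$, because cross terms cancel. So for some $\sigma$,
$$\Delta_n(\mathsf M_{\mathrm{vol}},\mathsf M_{\lambda_t})\le Ct\sqrt{\omega(h)}+O_h(t^2).$$
Let $t\to0$ and then $h\to0$. ∎

### 5.6 Proof of Proposition 4: Continuous symmetries

The symmetries form a compact Lie group $G$. Being infinite, it contains a circle $(\gamma_\tau)$. A Fourier coefficient of a non-invariant function gives a smooth complex function $\phi\ne0$ with $|\phi|\le1$ and $\phi\circ\gamma_\tau=e^{il\tau}\phi$, where $l\ne0$. Put $s=\dim G+1$. For $\beta\in(\mathbb R/2\pi\mathbb Z)^s$, the density
$$\rho_\beta=1+\frac1{2s}\sum_{j=1}^s\operatorname{Re}\big(e^{i\beta_j}\phi^{(n+1)^j}\big)$$
defines an element of $\mathcal D$.

Expand $\prod_{i\le n}\rho_\beta(\gamma_\tau x_i)$ and average over $\tau$. A term with phase $e^{i\sum c_j\beta_j}$ has $\sum|c_j|\le n$. It survives only if $\sum c_j(n+1)^j=0$, which forces all $c_j=0$. Since $O$ is invariant under $G$, all the $\rho_\beta$ have the same $n$-sample law.

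The $\rho_\beta$ form an embedded torus of dimension $s>\dim G$ in $L^2(M)$. So one of them lies outside the $G$-orbit of $\rho_0$. Its $FGW$ distance to $\rho_0$ is positive, because the support of a coupling of zero cost would be the graph of a symmetry. The data cannot distinguish these two objects. ∎

### 5.7 Proof of Proposition 5: Bias of the barycenter

By gluing and Minkowski's inequality, $d_2$ satisfies the triangle inequality. By Jensen's inequality, $d_2\ge d_{FGW}$. Put
$$\|\mathcal Y\|^2=(1-\alpha)\int|a|^2\,d\nu+\alpha\iint d_Y^2\,d\nu\,d\nu.$$
Multiply the distances and features of $\mathcal B_K$ by $t>0$. The barycenter objective is a quadratic polynomial in $t$, minimal at $t=1$. This gives the equality in
$$\frac1K\sum_i\|\mathcal X_i\|^2-\|\mathcal B_K\|^2=\frac1K\sum_id_2^2(\mathcal B_K,\mathcal X_i)\ge\frac1{2K}\sum_{i\le K/2}d_2^2(\mathcal X_{2i-1},\mathcal X_{2i}).$$

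Let $\mu_n,\mu_n'$ be the empirical measures on $M$ behind two samples. For large $n$, the measure $\mu_n$ satisfies the hypothesis of Lemma 7, with a fixed $\kappa$, with probability at least $1/2$. By convexity, and since $\mu$ has bounded density,
$$\mathbb E[W_1(\mu_n,\mu_n')\mid\mu_n]\ge W_1(\mu_n,\mu)\ge cn^{-1/d}.$$
So (5) gives $\mathbb E\,d_2^2(\mathcal X_1,\mathcal X_2)\ge cn^{-2/d}$. After decreasing $c$, this holds for all $n\ge2$, as the left side is positive.

Since $\mathbb E\|\mathcal X_1\|^2\le\|\mathsf M_\mu\|^2$, the law of large numbers yields
$$\liminf_K\big(\|\mathsf M_\mu\|^2-\|\mathcal B_K\|^2\big)\ge cn^{-2/d}.$$
The distances of $\mathcal B_K$ are at most $\operatorname{diam}M$ and its features lie in the convex hull of $F(M)$. Otherwise truncation or projection would lower the objective. Hence $\|\mathsf M_\mu\|^2-\|\mathcal B_K\|^2\le C\,d_{FGW}(\mathcal B_K,\mathsf M_\mu)$. ∎

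## 6 Conclusion

For an asymmetric labelled manifold, unrelated samples of bounded size give the same optimal $FGW$ rate as one large sample. Generically, and under the stated restriction on $m$, the least size for which this happens lies between $2(d-m)+1$ and $2(d-m)+4$.

We have not determined its exact value in this window, and we have not treated boundaries or nontrivial finite symmetry groups. The constants are not explicit, and we make no claim that the estimator can be computed efficiently. Since the barycenter is inconsistent, reaching the optimal rate in practice will need a different algorithm.
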